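# Risk Attitudes That Survive Background Risk and Risk Sharing: A Corner Point Principle for Continuous Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which properties of a utility function are passed on to indirect utility. Utilities have a finite subsistence level, and markets are frictionless and satisfy standard boundedness and integrability conditions. We prove that a property closed under limits is inherited in every market with continuous prices, however incomplete, if and only if it is preserved when two utilities are mixed by a coin toss and when two agents pool their wealth. For smooth utilities satisfying the Inada conditions, we then classify all closed, wealth-independent conditions on the ratios $u^{(n)}/u'$ that survive binary fair background risks and two-class wealth inequality. Each consists of a lower bound on absolute risk aversion $R$ and possibly a bound $u'''/u'\ge\phi(R)\ge0$, where $\phi(R)$ and $T^3\phi(1/T)$ are both convex. Thus no such restriction on fourth or higher derivatives survives, and the only nontrivial unit-free survivors are lower bounds on cautiousness. For each such utility we also find, up to closure, all the local risk attitudes that continuous markets and bounded background risk can produce.

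Key words: corner point principle, indirect utility, background risk, wealth inequality, cautiousness, incomplete markets.

## Introduction

Decisions are seldom made with the primitive utility function. An investor uses the indirect utility that remains once uninsurable risks have been averaged out and other risks have been traded, and a group acts through its representative agent. An assumption on risk attitudes can be carried through a dynamic or equilibrium model only if it survives these steps. Decreasing absolute risk aversion survives both background risk and risk sharing, whereas standard risk aversion survives only the first. We look for a general test, and for the list of properties that pass it.

Our starting point is the working paper *A Class of Linearly Constrained Nonlinear Optimization Problems with Corner Point Optimal Solutions and Applications in Finance* (2012), cited below as CP. For several measures of downside risk aversion, CP shows that binary risks decide whether background risk always raises the measure, and that two-class economies decide whether inequality does. We show that such corner cases also settle the inheritance question, at all orders and in incomplete dynamic markets.

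All our utilities have a finite subsistence level, and our markets satisfy conditions (A1) and (A2) below. There are three main results.

- Theorem 1 treats any property closed under limits, local or not. It is inherited in all markets with continuous prices if and only if it is preserved by mixing and by pooling two utilities.
- Theorem 2 treats closed, wealth-independent conditions on the derivatives of smooth Inada utilities. It lists those that survive binary fair risks and two-class inequality. They are lower bounds of order at most three, and they are exactly the conditions inherited, in the sense of limits, in all continuous markets.
- Theorem 3 fixes one smooth Inada utility and finds the closure of the set of local risk attitudes attained by its indirect utilities. There are sharp bounds at orders two and three, and no restriction at any higher order.

As applications, we characterize cautiousness, show that temperance can always be destroyed, and describe the indirect utilities of power utility investors. We also show that continuity of prices cannot be dropped.

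One strand of earlier work treats inheritance one property at a time. See Neave (1971), Kihlstrom, Romer and Williams (1981), Nachman (1982) and Kimball (1993) on dynamic choice and background risk, and Gollier (2001) and Hara, Huang and Kuzmics (2007, 2011) on inequality and cautiousness. Suen (2018) shows that a heterogeneous group need not inherit standard risk aversion. The closest predecessor is Carroll and Kimball (1996), who observe that lower bounds on cautiousness survive both expectation and optimal allocation. Toda (2021) proves a converse about the utilities for which consumption is always concave. Reduction to binary risks goes back to the diffidence theorem of Gollier and Kimball (2018).

A second strand concerns financial markets. Xia (2011) and Källblad and Zariphopoulou (2017) prove inheritance results in complete lognormal markets. In incomplete markets, Kramkov and Sîrbu (2006) show that bounds on relative risk aversion are inherited, under a condition which continuous prices satisfy. Mostovyi, Sîrbu and Zariphopoulou (2021) raise the general inheritance question and answer it for one class of utilities in stochastically dominant markets. Smith and McCardle (2002) study convex cones of value functions in dynamic programs, and Kramkov (2015) uses particular cones closed under pooling. We know of no earlier classification, and of no earlier criterion for arbitrary closed properties in continuous incomplete markets.

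Two ideas in the proofs are borrowed. Separately convex functions of martingales come from Burkholder (1984) and Aumann and Hart (1986), with an analogue for laminated materials in Francfort and Milton (1994). That a rare disaster acts as a borrowing constraint, and that constraints create kinks, is familiar from Carroll (1997) and Carroll, Holm and Kimball (2021).

## 1 Five Lemmas

### 1.1 Utilities and Markets

Let $\mathcal U$ be the set of concave, nondecreasing, upper semicontinuous functions $u:\mathbb R\to[-\infty,\infty)$ such that the subsistence level $a_u=\inf\{x:u(x)>-\infty\}$ is finite and $u(x)/x\to0$ as $x\to\infty$. For $y>0$ put
$$u^*(y)=\max_x[u(x)-xy],\qquad \Gamma_u(x,y)=u^*(y)+xy-u(x)\ge0 .$$
We write $u_n\to u$ if $u_n^*(y)\to u^*(y)$ for all $y>0$. This is equivalent to $u_n(x)\to u(x)$ for all $x\ne a_u$, and also to convergence on a dense set of $x$ (Rockafellar and Wets 1998, Theorems 7.17 and 11.34).

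For $0<p<1$, the *mixture* of $v$ and $w$ is $pv+(1-p)w$, and their *pool* is
$$(v\oplus_pw)(z)=\max\{pv(x)+(1-p)w(x'):px+(1-p)x'=z\}.$$
Both belong to $\mathcal U$, and $(v\oplus_pw)^*=pv^*+(1-p)w^*$. The definitions give
$$\Gamma_{v\oplus_pw}(px+(1-p)x',y)\le p\Gamma_v(x,y)+(1-p)\Gamma_w(x',y),\tag{1}$$
$$\Gamma_{pv+(1-p)w}(x,py+(1-p)y')\le p\Gamma_v(x,y)+(1-p)\Gamma_w(x,y').\tag{2}$$

A *property* is a nonempty subset of $\mathcal U$ invariant under positive affine transformations of utility. It is *stable* if it contains the mixtures and pools of any two of its members. The closure of a stable property is stable, by the two descriptions of convergence.

A *continuous market* has the following ingredients.

- A filtered probability space on $[0,1]$ satisfies the usual conditions and has a trivial initial $\sigma$-field.
- Discounted prices form a continuous vector semimartingale $M$. A *gain* is a stochastic integral $G=\int\theta\,dM$ that is bounded below. The set $\mathcal Z$ of density processes of equivalent local martingale measures is nonempty.
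- A probability measure $\kappa$ on $[0,1]$ gives the dates of spending. We write $\langle f\rangle=E\int f_t\,\kappa(dt)$.
- The utilities $U_t(\omega,\cdot)\in\mathcal U$ are optional in $(t,\omega)$ for each fixed argument.

We require two conditions.

**(A1)** For some $b>0$, $U_t(x)=-\infty$ for all $x<-b$, and $\langle|U(b)|\rangle<\infty$.

**(A2)** For each $y>0$ there is $Z\in\mathcal Z$ with $\langle U^*(yZ)\rangle<\infty$.

A *plan* is an optional process $c\ge-b$. The *indirect utility* is
$$u(x)=\sup\Big\{\langle U(c)\rangle:\int c\,d\kappa\le x+G_1\text{ for some gain }G\Big\},$$
with the value at $a_u$ taken as the right limit. Gains are supermartingales under every martingale measure, so
$$u(x)\le\langle U^*(yZ)\rangle+xy\qquad(y>0,\ Z\in\mathcal Z).\tag{3}$$
Hence $u\in\mathcal U$.

If $\kappa$ is the unit mass at $1$ and $U_1(x)=U(x+\tilde\epsilon)$, we have portfolio choice with a bounded background risk $\tilde\epsilon$, which may depend on prices. If $U_t(c)=\lambda_tU(c+e_t)$, we have consumption and investment with bounded income $e$, and $c$ is consumption net of income.

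A property is *inherited* in a market if $u$ has it whenever every $U_t(\omega,\cdot)$ has it.

**Lemma 1** *In a continuous market, for all $y,\varepsilon>0$ there are a number $x$, a bounded plan $c$, a bounded gain $G$ and $Z\in\mathcal Z$ such that*
$$\int c\,d\kappa=x+G_1,\qquad\langle U^*(yZ)\rangle+xy-\langle U(c)\rangle\le\varepsilon.$$

Proof: See Appendix A.

This is a version of the usual duality theorem. Working with bounded near-optimizers and true martingale measures spares us any assumption on the existence or smoothness of optimal policies.

The next lemma is where continuity of prices matters most. A function of two vector arguments is *biconvex* if it is convex in each argument when the other is fixed.

**Lemma 2** *Let $\Phi$ be continuous and biconvex on a product $O_1\times O_2$ of open boxes in $\mathbb R^m$, and let $Q$ be an equivalent local martingale measure. Let $c$ be optional with values in a compact box in $O_1$, and suppose $\int c\,d\kappa=x+G_1$ for a vector $G$ of bounded gains. Let $Y$ be a $Q$-martingale with values in a compact box in $O_2$, such that every $G^iY^j$ is a $Q$-martingale. Then*
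$$\Phi(x,Y_0)\le E_Q\int\Phi(c_t,Y_t)\,\kappa(dt).$$

Proof: Mollification preserves biconvexity, so we may assume that $\Phi$ is smooth. Each $[G^i,Y^j]$ is a local martingale of finite variation, and it is continuous because $G$ is. Hence it vanishes.

Let $t_k=k/N$, $J_1=[0,t_1]$, and $J_k=(t_{k-1},t_k]$ for $k>1$. Put $L_k=J_k\cup\dots\cup J_N$, $\mu_k=\kappa(L_k)$ and $\mu_{N+1}=0$. When $\mu_k>0$ and $t\ge t_{k-1}$, define
$$\xi^k_t=\frac1{\mu_k}E_Q\Big[\int_{L_k}c\,d\kappa\,\Big|\,\mathcal F_t\Big]=\frac1{\mu_k}\Big(x+G_t-\int_{[0,1]\setminus L_k}c\,d\kappa\Big).$$
This continuous martingale stays in the box containing $c$.

Apply Itô's formula to $\Phi(\xi^k,Y)$. The mixed second-order terms vanish. The other second-order terms and the jump terms are nonnegative by biconvexity. Thus $\Phi(\xi^k,Y)$ is a bounded submartingale.

Moreover, $\mu_k\xi^k_{t_k}=\int_{J_k}c\,d\kappa+\mu_{k+1}\xi^{k+1}_{t_k}$, where a term with zero weight is omitted. Jensen's inequality now gives
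$$\mu_kE_Q\Phi(\xi^k_{t_{k-1}},Y_{t_{k-1}})\le E_Q\int_{J_k}\Phi(c_t,Y_{t_k})\,\kappa(dt)+\mu_{k+1}E_Q\Phi(\xi^{k+1}_{t_k},Y_{t_k}).$$
Sum over $k$ and let $N\to\infty$, using the right continuity of $Y$ and bounded convergence. Q.E.D.

### 1.2 Smooth Utilities

Let $\mathcal S$ consist of the $u\in\mathcal U$ that are $C^\infty$ on $(a_u,\infty)$, with $u'>0>u''$ and $u'(a_u+)=\infty$. We write
$$R=-\frac{u''}{u'},\qquad T=\frac1R,\qquad D=\frac{u'''}{u'}=R^2-R',\qquad C=T'=\frac D{R^2}-1.$$
These are risk aversion, risk tolerance, downside risk aversion and cautiousness. The *profile* of $u$ at $x$ is
$$(x,\ R,\ D,\ u^{(4)}/u',\ u^{(5)}/u',\dots)\in\mathbb R\times(0,\infty)\times\mathbb R^{\mathbb N}.$$
We use the product topology, and call $(R,D)$ the *pair* of the profile.

Let $X_u(s)=(u')^{-1}(e^{-s})=-(u^*)'(e^{-s})$. The functions $X_u$ with $u\in\mathcal S$ are exactly the smooth functions on $\mathbb R$ that have a positive derivative and are bounded below and unbounded above. In particular $\inf X_u'=0$. At $x=X(s)$,
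$$X'=T,\qquad X'+X''=T^3D.\tag{4}$$
More generally, the first $n$ entries of the profile and of $(X,X',X'',\dots)(s)$ determine each other continuously. So we may also speak of the profiles of any smooth function with a positive derivative.

The set $\mathcal S$ is stable, and we have two averaging rules.

**(M)** The pair $(R,D)$ of $pv+(1-p)w$ at $x$ is the average of the pairs of $v$ and $w$ at $x$, with weights proportional to $pv'(x)$ and $(1-p)w'(x)$.

**(P)** $X_{v\oplus_pw}=pX_v+(1-p)X_w$. By (4), pooling therefore averages $(T,T^3D)$ at points of equal marginal utility.

For identical agents, (P) contains equations (17) and (19) of CP.

A *binary fair risk* replaces $u$ by $Eu(\cdot+\tilde\epsilon)$, where $\tilde\epsilon$ has two values and mean zero. A *two-class step* replaces $u$ by $\lambda u\oplus_p\lambda'u$ with $\lambda,\lambda'>0$. This is the representative utility of identical agents in two wealth classes. In terms of $X$, it is
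$$X\mapsto pX(\cdot+\ln\lambda)+(1-p)X(\cdot+\ln\lambda').\tag{5}$$

**Lemma 3** *Let $u_n\in\mathcal S$. Suppose $X_{u_n}\to F$ locally uniformly on an open interval where $F$ is smooth and $F'>0$. Then each profile of $F$ on that interval is a limit of profiles of utilities obtained from the $u_n$ by finitely many two-class steps.*

Proof: Let $K$ be the closed set of all such limits. Put $\zeta=\sum_{j,k\ge1}2^{-j-k}\sigma_{jk}$, where the $\sigma_{jk}$ are independent fair signs. The sum over $k$ is uniform on $[-2^{-j},2^{-j}]$, so $\zeta$ has a $C^\infty$ density supported in $[-1,1]$. For a function $f$ write $f^\delta=Ef(\cdot+\delta\zeta)$.

If $\zeta$ is replaced by a finite partial sum, this operation is a finite succession of steps (5). The resulting functions converge to $X_{u_n}^\delta$ with all derivatives, so the profiles of $X^\delta_{u_n}$ lie in $K$.

Fix a point of the interval and a small $\delta$. Since the density is smooth, all derivatives of $X_{u_n}^\delta$ at that point converge to those of $F^\delta$. These converge in turn to the derivatives of $F$ as $\delta\to0$. Q.E.D.

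**Lemma 4** *Let $u\in\mathcal S$ have the profile $(x,R,D,\dots)$. Every profile $(x,R,\tilde D,\dots)$ with $\tilde D\ge D$, whatever its later entries, is a limit of profiles of utilities obtained from $u$ by one binary fair risk followed by finitely many two-class steps.*

The idea is that a rare loss creates a kink at a low wealth level. A small group of poor agents placed near the kink then has almost no effect on $x$ and $R$, but controls the higher derivatives.

Proof: Scale $u$ so that $u'(x)=1$. Put $X=X_u$, $k=X(-1)$ and $d=k-a_u>0$. Let $\tilde\epsilon$ equal $-d$ with probability $p$, and $pd/(1-p)$ otherwise. The derived utility has subsistence level $k$, and its derivative tends to $u'$ on $(k,\infty)$ as $p\to0$. Its $X$-function therefore tends to $\hat X=\max(X,k)$. The convergence is locally uniform, since the functions are monotone and the limit is continuous.

Let $g(t)=\hat X(t-1)-k$, which vanishes for $t\le0$. Take finitely many $t_j\in[-\frac14,\frac14]$ and $\lambda_j>0$, and apply to $\hat X$ the successive steps
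$$f\mapsto\frac{f+\lambda_jf(\cdot-1-t_j)}{1+\lambda_j}.$$
For $|s|<\frac14$, a term with two or more shifts evaluates $\hat X$ to the left of $-1$, where it equals $k$. The result on this interval is thus
$$k+\prod_j(1+\lambda_j)^{-1}\Big[X(s)-k+\sum_j\lambda_jg(s-t_j)\Big].$$
Let $\nu\ge0$ be smooth with support in $[-\frac14,\frac14]$. Riemann sums give, as a uniform limit on the same interval,
$$F=k+e^{-\int\nu}\,[X-k+g*\nu].$$
This function is smooth and $F'>0$. By Lemma 3, its profile at $0$ is a limit of the required kind.

For $n\ge1$,
$$(g*\nu)^{(n)}(0)=\sum_{i=1}^{n-1}X^{(i)}(-1)\,\nu^{(n-1-i)}(0)+\int_{-\infty}^0X^{(n)}(-t-1)\,\nu(t)\,dt.$$
Take $\nu(t)=q(t)\rho(t/\delta)$, where $q$ is a polynomial with $q(0)>0$, and $\rho\ge0$ is smooth, compactly supported and equal to $1$ near $0$. As $\delta\to0$, we get $F(0)\to X(0)$, $F'(0)\to X'(0)$ and
$$F^{(n)}(0)\to X^{(n)}(0)+\sum_{i=1}^{n-1}X^{(i)}(-1)\,q^{(n-1-i)}(0),\qquad n\ge2.$$
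This system is triangular in $q(0),q'(0),\dots$, with diagonal entries $X'(-1)>0$. We can therefore give the second derivative any value above $X''(0)$, and give any finite number of higher derivatives arbitrary values. By (4), one more limit in the product topology completes the proof. Q.E.D.

Call a set $A$ of pairs an *upper set* if $(R,D)\in A$ and $\tilde D\ge D$ imply $(R,\tilde D)\in A$.

**Lemma 5** *Let $A$ be an upper set containing all pairs of $u_1,u_2\in\mathcal S$. Let $(R_i,D_i)$ be a pair of $u_i$, with $D_i\ne R_i^2$ and $R_1>R_2$. Then some $u\in\mathcal S$ takes both pairs and has all its pairs in $A$.*

Proof: Write $A$ in the coordinates $(X',X'')$, where by (4) it is still an upper set. Scale $u_i$ so that the given pair occurs at $s=0$, and put $X_i=X_{u_i}$. Then $T_1=X_1'(0)<T_2=X_2'(0)$ and $X_i''(0)\ne0$. So $X_i''=h_i(X_i')$ near $s=0$, where $h_i$ is smooth near $T_i$ and has its graph in $A$.

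The function $X_2'$ takes values above $T_2$ and values arbitrarily near $0$. On some compact interval it therefore takes all values in a compact interval $I\subset(0,\infty)$ whose interior contains $[T_1,T_2]$. Hence $I\times[L,\infty)\subset A$ for some $L$. A partition of unity combines $h_1$, $h_2$ and the constant $L$ into a smooth function $h$ on $I$, whose graph lies in $A$ and which equals $h_i$ near $T_i$. Extend $h$ smoothly to $\mathbb R$ with compact support.

Let $\rho\ge0$ be smooth, with integral one and support in $(0,\delta)$. Solve $\tau'=h(\tau)+\lambda\rho$ with $\tau(0)=T_1$. On $[0,\delta]$,
$$\Big|\tau(s)-T_1-\lambda\int_0^s\rho\Big|\le\delta\sup|h|.$$
For small $\delta$, the intermediate value theorem gives $\lambda>0$ with $\tau(\delta)=T_2$, and this solution stays in $I$. Thus $(\tau,\tau')\in A$.

By uniqueness, $\tau=X_1'$ near $0$ and $\tau=X_2'(\cdot-\delta)$ near $\delta$. Extend $\tau$ by these functions to the left and to the right. A primitive of $\tau$ is bounded below and unbounded above, and it defines the required utility. Q.E.D.

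## 2 Main Results

We begin with the corner point principle.

**Theorem 1** *A closed property $\mathcal C\subset\mathcal U$ is inherited in every continuous market if and only if it is stable.*

Proof: A mixture is the indirect utility when prices are constant, spending occurs at date $1$, and a coin selects the utility. A pool is the indirect utility when there is no uncertainty and $\kappa$ has masses $p$ and $1-p$ at dates $0$ and $1$. This proves necessity.

For sufficiency, let $a=\inf_{w\in\mathcal C}a_w\ge-\infty$. On $(a,\infty)^m\times(0,\infty)^m$ define
$$\Phi(x,y)=\inf_{w\in\mathcal C}\sum_{i=1}^m\Gamma_w(x_i,y_i).$$
This measures how far the data $(x_i,y_i)$ are from lying on the marginal utility curve of one member of $\mathcal C$. The function $\Phi$ is nonnegative and locally bounded. By stability, (1) and (2), it is biconvex. It is therefore locally Lipschitz.

Consider a continuous market whose utilities belong to $\mathcal C$, with indirect utility $u$. Fix $y_1,\dots,y_m>0$ and $\varepsilon>0$, and let $x_i,c^i,G^i,Z^i$ be given by Lemma 1. From (3) and $\langle Z^ic^i\rangle=x_i$ we obtain
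$$\Gamma_u(x_i,y_i)\le\varepsilon,\qquad\langle\Gamma_U(c^i,y_iZ^i)\rangle\le\varepsilon.\tag{6}$$
In particular $c^i\ge a$ almost everywhere, and we may assume that this holds everywhere.

Let $Q$ have the density process $\bar Z=\frac1m\sum_iZ^i$, and put $Y^i=y_iZ^i/\bar Z$. Each $Y^i$ is a bounded positive $Q$-martingale starting at $y_i$. Each $G^iY^j$ is a $Q$-martingale, because $G^i$ is a bounded martingale under the measure with density $Z^j$.

To stay away from the boundary, add $\eta>0$ to every coordinate. Whenever $a_w\ge-b$, we have, for scalars $x$ and $y$,
$$\Gamma_w(x+\eta,y+\eta)\le\Gamma_w(x,y)+\eta(b+x+y+\eta).\tag{7}$$
Apply Lemma 2 to $c+\eta$ and $Y+\eta$. Bound the integrand by choosing $w=U_t/\bar Z_t\in\mathcal C$, for which
$$\bar Z_t\,\Gamma_w(c^i_t,Y^i_t)=\Gamma_{U_t}(c^i_t,y_iZ^i_t).$$
By (6) and (7),
$$\Phi(x+\eta,y+\eta)\le m\varepsilon+\eta\sum_i(b+x_i+y_i+\eta).$$
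So for small $\eta$ there is $w\in\mathcal C$ such that both $\Gamma_w$ and $\Gamma_u$ are at most $2m\varepsilon$ at every point $(x_i+\eta,y_i+\eta)$.

Now let the $y_i$ be the numbers $j/n$ with $1\le j\le n^2$, and take $\varepsilon$ and $\eta$ small. We obtain $w_n\in\mathcal C$ and finite sets of points at which $\Gamma_{w_n}$ and $\Gamma_u$ are at most $1/n$. The second coordinates of these points become dense in $(0,\infty)$. At such a point $(x,y)$, both $f=w_n^*$ and $f=u^*$ satisfy
$$f(z)\ge f(y)-x(z-y)-1/n\qquad\text{for all }z>0.$$
Given $0<z_1<z_2$ and large $n$, choose the point with $y$ in the middle third of $[z_1,z_2]$. Convexity gives, for right derivatives,
$$(w_n^*)'(z_2)\ge-x-\frac3{n(z_2-z_1)}\ge(u^*)'(z_1)-\frac6{n(z_2-z_1)}.$$
The same holds with $u$ and $w_n$ exchanged. Thus $(w_n^*)'\to(u^*)'$ wherever $u^*$ is differentiable, and these derivatives are locally uniformly bounded. Add constants so that $w_n^*(1)=u^*(1)$, and integrate. Then $w_n\to u$, so $u\in\mathcal C$. Q.E.D.

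We turn to properties defined by derivatives. For a closed set $K$ of profiles, let $\mathcal P_K$ be the set of $u\in\mathcal S$ whose profiles all lie in $K$. If it is nonempty, we call it a *local property*. It is *wealth-independent* if membership in $K$ does not depend on the first coordinate. A subset of $\mathcal S$ *passes the corner tests* if it is preserved by every binary fair risk and every two-class step.

**Proposition 1** *Every local property that passes the corner tests, whether wealth-independent or not, has the form*
$$\{u\in\mathcal S:D(x)\ge\phi(x,R(x))\text{ for all }x>a_u\}$$
*for some function $\phi$ with values in $[-\infty,\infty]$.*

Proof: Let $\phi(x,R)$ be the infimum of $D$ over all profiles of members that begin with $(x,R)$. Members satisfy the inequality. Conversely, every profile satisfying it lies in $K$, by Lemma 4 and the closedness of $K$. Q.E.D.

Let $r\ge0$. Call a real function $\phi$ on $(r,\infty)$ *doubly convex* if $\phi(R)$ is convex in $R$ and $T^3\phi(1/T)$ is convex in $T$. A point is *regular* for $u\in\mathcal U$ if $u$ is $C^\infty$ near it, with $u'>0>u''$.

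**Theorem 2** *For a wealth-independent local property $\mathcal P=\mathcal P_K$, the following three statements are equivalent.*

1. *$\mathcal P$ passes the corner tests.*

2. *There are $r\ge0$ and a function $\phi$ on $(r,\infty)$, either identically $-\infty$ or nonnegative and doubly convex, such that $\mathcal P$ consists of the $u\in\mathcal S$ with*
$$R\ge r\ \text{ everywhere},\qquad D\ge\phi(R)\ \text{ wherever }R>r.\tag{8}$$

3. *In every continuous market whose utilities belong to $\mathcal P$, the indirect utility is a limit of members of $\mathcal P$, and its profile lies in $K$ at every regular point.*

Proof: We first record a fact about the boundary $R=r$. Suppose $u\in\mathcal S$ has $R\ge r$ everywhere. At a point where $R=r$ we have $R'=0$, so the pair is $(r,r^2)$. Since $R$ is unbounded, this pair also occurs at a boundary point of $\{R>r\}$. Hence

($*$) every pair of $u$ is a limit of pairs of $u$ with $R>r$.

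*Statement 1 implies Statement 2.* Let $A$ be the closure in $(0,\infty)\times\mathbb R$ of the set of pairs of members. By Lemma 4 and wealth independence, $A$ is an upper set, and $K$ contains every profile whose pair lies in $A$. So a utility in $\mathcal S$ is a member exactly when all its pairs lie in $A$. For every member, the range of $R$ is an interval unbounded above. The union of these ranges is therefore an interval with endpoints $r\ge0$ and $\infty$.

Take two pairs of members with $D_i\ne R_i^2$ and $R_1\ne R_2$. By Lemma 5, a single member $u$ takes both, say at $x_1$ and $x_2$. The utility $pu(\cdot+x_1)+(1-p)u(\cdot+x_2)$ is a translate of one obtained by a binary fair risk, so it is a member. By (M), $A$ contains the segment joining the two pairs. By (5) and (P), it also contains the segment joining them in the coordinates $(T,T^3D)$.

Such couples of pairs are dense in $A\times A$. Indeed, $X'$ is never constant on $\mathbb R$. If $X''(s)=0$, then $(X',X'')$ has the same value at $s$ as at the nearest point of the closure of $\{X''\ne0\}$. And near a point where $X''\ne0$, the value of $R$ varies. It follows that $A$ is convex in both coordinate systems.

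For $R>r$ put $\phi(R)=\inf\{D:(R,D)\in A\}$. By convexity, $\phi$ is either identically $-\infty$ or finite and doubly convex. Members satisfy (8). Conversely, by ($*$), a utility satisfying (8) has all its pairs in $A$ and is a member.

It remains to show that a doubly convex $\phi$ is nonnegative whenever some $u\in\mathcal S$ satisfies (8). Put $\psi(T)=T^3\phi(1/T)$. By (4), $X''\ge\psi(X')-X'$ wherever $X'$ is small. Suppose $\psi(0+)>0$. Then $X''$ exceeds a positive constant wherever $X'$ is small. Moving left from such a point, $X'$ would reach zero, which is impossible. Thus $\psi(0+)\le0$.

Since $\phi$ has an affine minorant, $\psi(T)\ge\alpha T^3+\beta T^2$ for some $\alpha,\beta$. So $\psi(0+)=0$, and $\psi(T)/T$ is nondecreasing with a nonnegative limit at zero. Hence $\phi\ge0$.

*Statement 2 implies Statement 3.* Let $A$ be the closure of $\{R>r,\ D\ge\phi(R)\}$ in $(0,\infty)\times\mathbb R$. By ($*$), the members are the utilities in $\mathcal S$ whose pairs lie in $A$. This set is convex in both coordinate systems, so (M) and (P) show that $\mathcal P$ is stable.

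Theorem 1, applied to the closure of $\mathcal P$, gives members $w_n$ converging to the indirect utility $u$. Derivatives of convergent convex functions converge where the limit is differentiable. Hence $X_{w_n}\to X_u$ locally uniformly near $s=-\ln u'(x)$ whenever $x$ is regular. By Lemma 3, the profile of $u$ at $x$ lies in $K$.

*Statement 3 implies Statement 1.* A binary fair risk gives a mixture of two translates of a member, and a two-class step gives a pool of two multiples. These are indirect utilities in the two elementary markets used in the proof of Theorem 1. They belong to $\mathcal S$, so Statement 3 makes them members. Q.E.D.

Statement 3 also has content where $u$ is not smooth. If $\alpha+\beta R\le\phi(R)$ on $(r,\infty)$, then $u'''+\beta u''-\alpha u'\ge0$ on $(a_u,\infty)$ in the sense of distributions, because this inequality passes to limits.

Finally, fix one utility $U\in\mathcal S$ and let $r$ be the infimum of its risk aversion. If $U'''<0$ somewhere, put $\phi_U=-\infty$. Otherwise let $\phi_U$ be the supremum of the nonnegative doubly convex functions for which $U$ satisfies (8). The risk aversion of $U$ takes every value in $(r,\infty)$, so this supremum is finite, and it is doubly convex.

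Call a profile *attainable from $U$* if it occurs at a regular point of the indirect utility in some continuous market with terminal utility $U(x+\tilde\epsilon)$, where $\tilde\epsilon$ is bounded.

**Theorem 3** *For every $U\in\mathcal S$, the set of profiles attainable from $U$ has the same closure as the set of all profiles with $R>r$ and $D\ge\phi_U(R)$.*

Proof: Let $K$ be the closure of the second set. By ($*$), $\mathcal P_K$ is the property (8) with $\phi=\phi_U$, and it contains every translate of $U$. By Theorem 2, all attainable profiles lie in $K$.

For the converse, let $\mathcal T\subset\mathcal S$ be the smallest stable property containing the translates of $U$. Up to an additive constant, a member is described by a finite binary tree of mixtures and pools, with leaves $\lambda_jU(\cdot+e_j)$.

Such a tree is realized by a continuous market with one period for each level. At a mixture node, prices are constant and an independent coin selects the branch. At a pool node, the price is an independent continuous martingale that moves from $p$ to $0$ or $1$ within the period, and its final value selects the branch. A constant holding achieves any division of wealth between the branches with the right mean. By Jensen's inequality, no strategy does better. Backward induction shows that the indirect utility is the value of the tree.

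The factors $\lambda_j$ are absorbed by an equivalent change of probability whose density takes finitely many values. Conditions (A1) and (A2) then hold, so all profiles of members of $\mathcal T$ are attainable.

The class $\mathcal T$ is invariant under translations of wealth and scalings of utility. Thus (M) and (P) can be applied to any two pairs of its members, and the closure $A$ of the set of these pairs is convex in both coordinate systems. By Lemma 4, $A$ is an upper set, and every profile with its pair in $A$ is a limit of attainable profiles.

The lower boundary of $A$ on $(r,\infty)$ is identically $-\infty$ or doubly convex, and $U$ satisfies (8) with it. In the second case it is nonnegative, as shown in the proof of Theorem 2. In either case it is at most $\phi_U$. Hence every profile in $K$ is a limit of attainable profiles. Q.E.D.

In particular, if $U'''<0$ at even one wealth level, then $R\ge r$ is the only closed restriction on the profiles of its indirect utilities.

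## 3 Applications

### 3.1 Downside Risk Aversion and Cautiousness

CP studies prudence $P=D/R$, the measure $D$, the Schwarzian derivative $S=D-\frac32R^2$, and cautiousness. Each gives a condition of the form (8) with $r=0$.

| Condition | $\phi(R)$ | $T^3\phi(1/T)$ |
|---|---|---|
| $P\ge k$, where $k\ge0$ | $kR$ | $kT^2$ |
| $D\ge k$, where $k\ge0$ | $k$ | $kT^3$ |
| $S\ge0$ | $\frac32R^2$ | $\frac32T$ |
| $C\ge k$, where $k\ge-1$ | $(1+k)R^2$ | $(1+k)T$ |

All of these are inherited in every continuous market, in the sense of Theorem 2. The last row includes $u'''\ge0$ and nonincreasing absolute risk aversion.

Call a property *unit-free* if it is invariant under $u\mapsto u(\lambda\,\cdot)$ for all $\lambda>0$. This requirement singles out cautiousness among measures of all orders.

**Proposition 2** *A unit-free, wealth-independent local property passes the corner tests if and only if it is $\mathcal S$ itself or $\{u\in\mathcal S:C\ge k\}$ for some $k\ge-1$.*

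Proof: The set $A$ in the proof of Theorem 2 is invariant under $(R,D)\mapsto(\lambda R,\lambda^2D)$. Hence $r=0$, and either $\phi=-\infty$ or $\phi(R)=\phi(1)R^2$ with $\phi(1)\ge0$. The converse follows from Theorem 2. Q.E.D.

### 3.2 Temperance and Higher Orders

**Proposition 3** *Let $u\in\mathcal S$ and $n\ge4$, and prescribe a sign. There is an economy with finitely many wealth classes, in which every agent has utility $u$ and bears the same binary fair risk, such that the $n$th derivative of the representative utility has that sign at some wealth level.*

Proof: Finitely many steps (5) amount to one economy with finitely many classes. Apply Lemma 4. Q.E.D.

Standard risk aversion, proper risk aversion and risk vulnerability all imply temperance, $u''''\le0$ (Gollier and Pratt 1996). So does complete monotonicity of $u'$. Proposition 3 shows that none of these passes the corner tests. Strengthening them does not help, since no nonempty set of temperate utilities in $\mathcal S$ passes.

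### 3.3 Power Utility

For power utility we can describe entire indirect utility functions, rather than their profiles. Let $U'(x)=x^{-\gamma}$ on $(0,\infty)$, with $\gamma>0$. In this subsection, limits are taken after positive affine transformations.

**Proposition 4** *For $w\in\mathcal S$, the following three statements are equivalent.*

1. *The cautiousness of $w$ is at least $1/\gamma$ everywhere.*
2. *$w$ is a limit of representative utilities of economies with finitely many wealth classes, in which all agents have utility $U$ and bear the same two-valued background risk, not necessarily fair.*
3. *$w$ is a limit of indirect utilities in continuous markets with $U_t(c)=\lambda_tU(c+e_t)$, $\lambda_t>0$.*

Proof: Put $\xi_w(z)=X_w(\gamma\ln z)$ for $z>0$. By (4), $\xi_w''=\gamma z^{-2}T(\gamma C-1)$. So Statement 1 says that $\xi_w$ is convex. Convexity passes to limits, so Theorem 2 shows that Statement 3 implies Statement 1. The tree construction in the proof of Theorem 3 shows that Statement 2 implies Statement 3.

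Assume Statement 1. Then $\xi_w$ is a locally uniform limit of functions $a_w+\sum_jb_j(z-z_j)^+$ with finitely many $b_j,z_j>0$. Fix one of them, and put $k=\sum_jb_jz_j$.

Let the background risk equal $-a_w$ with probability $p$, and $k-a_w$ otherwise. As $p\to0$, the $\xi$-function of the derived utility tends to $\hat\xi(z)=a_w+(z-k)^+$. Give class $j$ the population share $b_jz_j/k$ and the utility weight $(k/z_j)^\gamma$. By (P), the representative agent's $\xi$-function tends to
$$\sum_j\frac{b_jz_j}k\,\hat\xi(kz/z_j)=a_w+\sum_jb_j(z-z_j)^+.$$
Locally uniform convergence of $\xi$-functions gives convergence of the conjugates, once constants have been added. Q.E.D.

The function $\xi_w$ is the inverse of the consumption rule $(w')^{-1/\gamma}$. Thus the concavity found by Carroll and Kimball (1996) persists in continuous markets. Within $\mathcal S$, no stronger closed restriction holds across all such markets.

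With jumps, even this restriction disappears.

**Proposition 5** *Every $w\in\mathcal S$ is a limit of indirect utilities $\max_\theta EU(x+\theta\tilde\rho+\tilde\epsilon)$ in arbitrage-free one-period markets with finitely many states and one risky asset, whose excess return is $\tilde\rho$.*

Proof: It suffices to approximate a function $W$ that equals $\min_j(\alpha_jx+\beta_j)$ for $x\ge a$ and $-\infty$ for $x<a$, with finitely many positive slopes. After scaling, all $\alpha_j>1$. Use the following states.

- In the main state, $(\tilde\rho,\tilde\epsilon)=(1,N)$, where $N>-W(a)$.
- In state $j$, $(\tilde\rho,\tilde\epsilon)=(-1,\beta_j)/(\alpha_j-1)$.
- In one further state, $(\tilde\rho,\tilde\epsilon)=(0,-a)$.

Returns take both signs, so there is no arbitrage. Wealth is nonnegative in all states exactly when $x\ge a$ and $-N\le x+\theta\le W(x)$. As the probability of the main state tends to one, the indirect utility therefore tends to $U(N+W(x))$ for $x\ne a$. Finally, $[U(N+W)-U(N)]/U'(N)\to W$ as $N\to\infty$. Q.E.D.

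### 3.4 Other Examples

Theorem 1 also covers properties outside the classification. The two below are stable subsets of $\mathcal S$, so their closures are inherited in every continuous market.

1. *Nonincreasing relative risk aversion, with $a_u=0$.* This means that $u'(e^t)$ is log-convex in $t$, or equivalently that $X_u$ is log-convex. Sums preserve log-convexity. The first form handles mixtures and the second handles pools.

2. *Approximate prudence.* For fixed $L\ge1$, require $|u''(x_2)|\le L|u''(x_1)|$ whenever $x_1<x_2$. This nonlocal condition is linear in $u$. It is equivalent to $e^{s_1}X'(s_1)\le Le^{s_2}X'(s_2)$ for $s_1<s_2$, which is linear in $X$.

## 4 Conclusion

For utilities with a finite subsistence level, two binary operations decide whether a closed property is inherited in all frictionless markets with continuous prices. For wealth-independent local properties of smooth Inada utilities, binary fair risks and two-class economies already decide the question. The survivors are lower bounds on risk aversion together with doubly convex lower bounds on downside risk aversion, and the nontrivial unit-free ones are lower bounds on cautiousness.

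For wealth-dependent local properties we have proved the reduction to third order, but have not listed the admissible bounds. Utilities that are finite on the whole real line, and markets with trading constraints, are not covered.

## Appendix A Proof of Lemma 1

The argument adapts the minimax method of Kramkov and Schachermayer (1999). For duality with random endowments, see Cvitanić, Schachermayer and Wang (2001) and Karatzas and Žitković (2003). We use two published results.

- *Superhedging* (Delbaen and Schachermayer 1994). If a bounded claim $H$ satisfies $E[Z_1H]\le x$ for all $Z\in\mathcal Z$, then $H\le x+G_1$ for some gain $G$.
- *Minimax* (Fan 1953). Let a real function be concave and upper semicontinuous in a variable ranging over a compact convex set, and convex in a variable ranging over a convex set. Then the maximum over the first and the infimum over the second may be exchanged.

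For a bounded plan put $\pi(c)=\sup_Z\langle Zc\rangle$, and define
$$h(y)=\sup_{c\text{ bounded}}[\langle U(c)\rangle-y\pi(c)],\qquad v(y)=\inf_Z\langle U^*(yZ)\rangle.$$
By (A1) and (A2), $-\infty<h\le v<\infty$. Since $h$ is convex, it is continuous. We show that $h=v$.

Fix $y>0$ and $n\ge b$, and let $V^n_t(y)=\max_{x\le n}[U_t(x)-xy]$. Let $B$ be the set of plans with
$$c\le n,\qquad\langle U(c)\rangle\ge\langle U(b)\rangle-2by.$$
The process $U(n)$ is integrable by (A1) and (A2). By Fatou's lemma, the convex set $B$ is closed in the $L^2$ space of optional processes, so it is weakly compact. For the same reason, the concave function $c\mapsto\langle U(c)-yZc\rangle$ is weakly upper semicontinuous on $B$.

The largest pointwise maximizer in $V^n(yZ)$ is optional, and comparison with the constant $b$ shows that it belongs to $B$. Since $\mathcal Z$ is convex, the minimax theorem gives
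$$\inf_Z\langle V^n(yZ)\rangle=\max_{c\in B}[\langle U(c)\rangle-y\pi(c)]\le h(y).\tag{9}$$

Let $I(y)$ denote a maximizer in $U^*(y)$. The derivative of $U^*-V^n$ is $-(I-n)^+$ almost everywhere, so this difference is nonincreasing in $y$. Also $V^n(y+y')\le V^n(y)+by'$ for $y'>0$.

Given $\delta>0$, choose $Z^0\in\mathcal Z$ with $\langle U^*(\delta Z^0)\rangle<\infty$. Then
$$U^*(yZ+\delta Z^0)\le V^n(yZ)+b\delta Z^0+(U^*-V^n)(\delta Z^0).$$
The last term decreases to zero as $n\to\infty$. It is dominated by the integrable process $U^*(\delta Z^0)-U(b)+b\delta Z^0$. Since $(yZ+\delta Z^0)/(y+\delta)\in\mathcal Z$, (9) gives $v(y+\delta)\le h(y)+b\delta$. Replacing $y$ by $y-\delta$ and letting $\delta\to0$ proves $v=h$.

We can therefore choose $Z$ and a bounded plan $c$ that satisfy the inequality of the lemma with $x=\pi(c)$. By superhedging, $\int c\,d\kappa\le x+G_1$ for some gain $G$. It remains to make $G$ bounded and the budget exact, without lowering $c$.

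Choose $n$ with $c\le n$, so that $x\le n$, and put
$$H_t=x-n+G_t+\int_{[0,t]}(n-c)\,d\kappa,\qquad\tau=\inf\{t:H_t\ge0\}.$$
Since $H_1\ge0$, we have $\tau\le1$. Continuity of $G$ gives
$$G_{t\wedge\tau}\le n-x,\qquad0\le H_\tau\le(n-c_\tau)\,\kappa(\{\tau\}).$$
Let the new plan equal $c$ before $\tau$, $c_\tau+H_\tau/\kappa(\{\tau\})$ at $\tau$, with $0/0=0$, and $n$ after $\tau$. It lies between $c$ and $n$, and its integral is exactly $x+G_\tau$. This plan and the stopped gain satisfy the lemma. Q.E.D.
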